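# EXACT CONVERGENCE CONDITIONS FOR SELF-ADAPTIVE SECANT STEPSIZES IN THE FORWARD-BACKWARD METHOD WITH APPLICATIONS TO SPLIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward method for a solvable inclusion $0\in Fx+Bx$ in a real Hilbert space $H\ne\{0\}$, where $B$ is maximal monotone and $F$ is inverse-strongly monotone with an unknown modulus. At step $n$, the stepsize is lowered, if necessary, to $c$ times the least secant estimate of the modulus among the iterates $x_{m_n},\dots,x_n$, where $m_n<n$ is nondecreasing. We determine exactly when the iterates converge weakly for all such problems. In finite dimensions, the condition is $c<2$. In infinite dimensions, the condition is that $c\le1$ and $\{m_n\}$ is bounded, so half of the classical stepsize range is lost and the past cannot be discarded. We also give a weakly convergent method that keeps the past in two running averages, uses no linesearch, and has a dimension-free residual bound. The results are applied to split problems with inverse-strongly monotone data. We further show that a recently published self-adaptive method for the generalized split feasibility problem can diverge.

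**Keywords.** Forward-backward method; Generalized split feasibility problems; Inverse-strongly monotone operators; Self-adaptive stepsizes.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15.

## 1. Introduction

Throughout, $H$, $H_1$, and $H_2$ are real Hilbert spaces, and $T$ is a bounded linear map from $H_1$ to $H_2$. The Split Feasibility Problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under $T$ lies in another. After its extensions by Moudafi [2] and Takahashi *et al.* [3], Izuchukwu *et al.* [4] considered the Generalized Split Feasibility Problem (GSFP):

$$\text{Find } x\in H_1\text{ such that } 0\in Ax+Bx\ \text{ and }\ Tx\in Fix(S).\tag{1.1}$$

There, $A$ is monotone and Lipschitz continuous, $B$ is maximal monotone, and $S$ is nonexpansive.

The standard methods for split problems take explicit steps along inverse-strongly monotone (ism) operators, such as $T^*(I-S)T$. Their common model is the inclusion

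$$0\in Fx+Bx,\tag{1.2}$$

with a $\beta$-ism operator $F:H\to H$, and the forward-backward method

$$x_{n+1}=(I+\tau_nB)^{-1}(x_n-\tau_nFx_n),\quad n\ge0.\tag{1.3}$$

If (1.2) is solvable, then (1.3) converges weakly for every constant stepsize in $(0,2\beta)$; see [5]. However, $\beta$ is often unavailable. López *et al.* [6] and Cui and Wang [7] removed the dependence on $\|T\|$ from split methods. Their stepsizes still use a known modulus of the nonlinear operator.

In [4], it was proposed to learn the stepsize for $F=T^*(I-S)T$ from the values of $F$ alone, by a rule of the type used by Yang and Liu [8]:

$$w_n=u_n-\tau_nFu_n,\qquad \tau_{n+1}=\min\left\{\tau_n,\frac{\delta\|w_n-u_n\|}{\|Fw_n-Fu_n\|}\right\},\quad\delta\in(0,1).\tag{1.4}$$

This rule needs no linesearch, and its stepsizes have a positive lower bound that does not depend on the starting point. It raises a basic question: *can a safe stepsize for an uncorrected forward step be learned from the iterates?*

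Most self-adaptive methods for monotone operators avoid this question by changing the iteration. They add a second forward step [8, 9], a reflection [10, 11], a projective correction [12], or an anchor [13]. Adaptive gradient descent [14] needs no correction, but its analysis uses a convex potential. The closest works known to us on (1.3) itself are finite dimensional. He *et al.* [15] proposed a self-adaptive projection method for variational inequalities with an unknown modulus. Lin *et al.* [16] obtained $\|Fx_n\|=o(n^{-1/2})$ for $B=0$ and left the constrained case for further study. Their stepsizes shrink with $\sum_i\|Fx_i\|^2$, and so have no lower bound in terms of $\tau_0$ and $\beta$ alone.

Rule (1.4) does not answer the question, since it can diverge in the plane (Example 3.1). It estimates a Lipschitz constant, whereas stability depends on $\beta$. The appropriate estimates are the Barzilai-Borwein quotients [17]

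$$\beta_{i,k}:=\frac{\langle Fx_i-Fx_k,x_i-x_k\rangle}{\|Fx_i-Fx_k\|^2},\qquad \beta[m,n]:=\min_{m\le i<k\le n}\beta_{i,k},\tag{1.5}$$

where a quotient with zero denominator is $+\infty$. Given $c,\tau_0>0$ and a nondecreasing sequence of integers $0\le m_n<n$, they lead to the rule

$$\tau_n=\min\{\tau_{n-1},\ c\,\beta[m_n,n]\},\quad n\ge1.\tag{1.6}$$

The choice $m_n=n-1$ tests consecutive iterates, and $m_n=0$ tests all pairs. In either case, the usual convergence proof is unavailable. That proof compares $x_n$ with a solution, the rule never tests such a pair, and $\tau_n$ may exceed $2\beta$ forever.

For solvable problems (1.2), we obtain the following results.

- We characterize the rules (1.6) that always converge weakly (Theorem 4.4). If $0<\dim H<\infty$, the condition is $c<2$. If $\dim H=\infty$, the condition is that $c\le1$ and $\{m_n\}$ is bounded.
- We give a linesearch-free method that stores a fixed number of vectors, keeps $\tau_n\ge\min\{\tau_0,\beta\}$, and converges weakly in every Hilbert space with residual $o(n^{-1/2})$. In finite dimensions, a second method also lets the stepsize recover to a local modulus (Corollary 4.1).
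- We show that the infinite dimensional obstructions extend beyond formula (1.6) (Theorem 4.3). In particular, for $c>1$, no deterministic rule that sees only the iterates and their $F$-values can guarantee both convergence and $\min\{\tau_0,c\beta\}\le\tau_n\le\tau_0$ (Corollary 4.2).

Section 2 collects the tools, and Section 3 describes the methods. Convergence and divergence are proved in Section 4. Section 5 treats split problems, and Section 6 records what remains open.

## 2. Preliminaries

An operator $F:H\to H$ is *$\beta$-ism* (or *cocoercive*), where $\beta>0$, if
$$\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2\quad\forall x,y\in H.$$
Equivalently, $I-2\beta F$ is nonexpansive. Such an operator is monotone and $\frac1\beta$-Lipschitz continuous. Finite sums of ism operators are ism, and $T^*\Phi T$ is ism whenever $\Phi$ is. We refer to [5] for monotone operator theory.

If $N$ pairs $(x_i,g_i)$ have means $\bar x$ and $\bar g$, then

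$$\sum_i\langle g_i,x_i-\bar x\rangle=\sum_i\langle g_i-\bar g,x_i-\bar x\rangle=\frac1N\sum_{i<k}\langle g_i-g_k,x_i-x_k\rangle.\tag{2.1}$$

We also use that a nonnegative sequence with $s_{n+1}\le s_n+t_n$ and $\sum|t_n|<\infty$ converges.

The Kirszbraun-Valentine theorem [18] states that a nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$. The following consequence is standard; compare [19].

**Lemma 2.1.** *Let $\beta>0$, and let a family $\{(x_i,g_i)\}\subset H\times H$ satisfy $\langle g_i-g_k,x_i-x_k\rangle\ge\beta\|g_i-g_k\|^2$ for all $i,k$. Then some $\beta$-ism operator $F:H\to H$ satisfies $Fx_i=g_i$ for all $i$. If the family is finite, $F$ can be chosen to have a zero.*

*Proof.* The map $x_i\mapsto x_i-2\beta g_i$ is well defined and nonexpansive. Extend it to a nonexpansive map $U$, and put $F=(I-U)/(2\beta)$. For a finite family, follow $U$ by the projection onto the convex hull of the points $x_i-2\beta g_i$. The resulting extension has a fixed point by Brouwer's theorem. □

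The next lemma combines Opial's lemma with the weak-strong sequential closedness of the graph of the maximal monotone operator $F+B$.

**Lemma 2.2.** [5] *Let $F$ be ism, let $B$ be maximal monotone, and let $\Omega=(F+B)^{-1}(0)\neq\emptyset$. Suppose that $v_n\in(F+B)x_n$, $v_n\to0$, and $\lim_n\|x_n-p\|$ exists in $\mathbb R$ for every $p\in\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

## 3. Proposed Methods

**Assumption 3.1.**

(a) $B:H\to2^H$ is maximal monotone.

(b) $F:H\to H$ is $\beta$-ism for some $\beta>0$, which is not given.

(c) $\Omega:=(F+B)^{-1}(0)$ is nonempty.

For a sequence generated by (1.3), we write
$$g_n=Fx_n,\qquad G_n=\frac{x_n-x_{n+1}}{\tau_n},\qquad e_n=g_{n+1}-g_n.$$
Then

$$h_{n+1}:=G_n-g_n\in Bx_{n+1},\qquad v_{n+1}:=G_n+e_n=g_{n+1}+h_{n+1}\in(F+B)x_{n+1}.\tag{3.1}$$

We call $r_n:=\|v_n\|$, $n\ge1$, the *residual*. Let $\bar x_n$ and $\bar g_n$ be the means of $x_0,\dots,x_n$ and $g_0,\dots,g_n$, and put
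$$\mathrm{Cov}_n=\sum_{i=0}^n\langle g_i-\bar g_n,x_i-\bar x_n\rangle,\qquad \mathrm{Var}_n=\sum_{i=0}^n\|g_i-\bar g_n\|^2.$$

The first method is intended for arbitrary Hilbert spaces.

**Algorithm 3.2.**

**Step 0.** Take $x_0\in H$ and $\tau_0>0$. Set $n=0$.

**Step 1.** Compute $x_{n+1}$ by (1.3) and $v_{n+1}$ by (3.1).

**Step 2.** Use Welford's recursions [20]
$$\mathrm{Cov}_{n+1}=\mathrm{Cov}_n+\tfrac{n+1}{n+2}\langle g_{n+1}-\bar g_n,x_{n+1}-\bar x_n\rangle,\qquad \mathrm{Var}_{n+1}=\mathrm{Var}_n+\tfrac{n+1}{n+2}\|g_{n+1}-\bar g_n\|^2,$$
and update the two means.

**Step 3.** Set $\tau_{n+1}=\min\{\tau_n,\ \beta_{n,n+1},\ \mathrm{Cov}_{n+1}/\mathrm{Var}_{n+1}\}$.

**Stopping criterion:** Stop if $v_{n+1}=0$. Otherwise, increase $n$ by one and return to Step 1.

The second method is intended for finite dimensional spaces. It discards its old estimates whenever the residual has been halved.

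**Algorithm 3.3.**

**Step 0.** Take $x_0\in H$, $\tau_0>0$, and $c\in(0,2)$. Set $\gamma=+\infty$ and $n=0$.

**Step 1.** Compute $x_{n+1}$ by (1.3) and $v_{n+1}$ by (3.1).

**Step 2.** If $r_{n+1}\le\gamma/2$, set $\gamma=r_{n+1}$ and $\tau_{n+1}=\min\{\tau_0,c\beta_{n,n+1}\}$. Otherwise, set $\tau_{n+1}=\min\{\tau_n,c\beta_{n,n+1}\}$.

**Stopping criterion:** As in Algorithm 3.2.

**Remark 3.1.** Each iteration of either method uses one value of $F$ and one resolvent, and no step is rejected. By (3.1), the methods stop only at a solution. Since (1.3) is stationary at a solution, we regard all sequences as infinite.

**Lemma 3.1.** *Under Assumption 3.1, Algorithm 3.2 gives $\min\{\tau_0,\beta\}\le\tau_n\le\tau_0$. Algorithm 3.3 and rule (1.6) give $\min\{\tau_0,c\beta\}\le\tau_n\le\tau_0$.*

*Proof.* We have $\beta_{i,k}\ge\beta$, and (2.1) yields $\mathrm{Cov}_n\ge\beta\,\mathrm{Var}_n$. The bounds follow by induction. □

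The next example explains why we do not use the quotient in (1.4).

**Example 3.1.** In [4, Algorithm 3.3], take $A=B=0$, the zero contraction, and zero inertial parameters. These choices are allowed there. The method becomes (1.4) with $u_n=x_n$ and $x_{n+1}=(1-\alpha_n)w_n$, where $\alpha_n\in(0,1)$ and $\alpha_n\to0$.

Let $\tau_1>0$ and $\delta\in(0,1)$ be arbitrary. On $H_1=H_2=\mathbb R^2=\mathbb C$, take $T=\sqrt{2/\tau_1}\,I$ and $Sx=e^{\mathrm i\varphi}x$, where $\ell:=|1-e^{\mathrm i\varphi}|\in(0,\delta/2]$. The only solution of (1.1) is $0$. The quotient in (1.4) equals $\delta\tau_1/(2\ell)\ge\tau_1$, so $\tau_n\equiv\tau_1$. Therefore
$$|x_{n+1}|=(1-\alpha_n)\,|2e^{\mathrm i\varphi}-1|\,|x_n|=(1-\alpha_n)\sqrt{1+2\ell^2}\,|x_n|,$$
and $|x_n|\to\infty$ whenever $x_1\neq0$. Thus [4, Theorem 4.1] needs an additional hypothesis. Its proof uses $\tau_n\|T\|^2<1$, which (1.4) does not ensure.

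## 4. Convergence Analysis

We start with a form of the familiar monotonicity of the residual. Given $c\in(0,2)$, put
$$\varepsilon_n:=\max\{0,\ 1-c\beta_{n,n+1}/\tau_n\}\in[0,1].$$
This number measures the failure of the test $\tau_n\le c\beta_{n,n+1}$. Note that

$$\tau_{n+1}\le\min\{\tau_n,c\beta_{n,n+1}\}\ \Longrightarrow\ \varepsilon_n\le1-\frac{\tau_{n+1}}{\tau_n}\le\log\frac{\tau_n}{\tau_{n+1}}.\tag{4.1}$$

**Lemma 4.1.** *Let Assumption 3.1 hold, and let $\{x_n\}$ satisfy (1.3) with $0<\tau_n\le b$. Then, for $n\ge1$,*
$$r_{n+1}^2+\|G_n-v_n\|^2+\Big(\frac2c-1\Big)\|e_n\|^2\le\Big(1+\frac{2b^2}{c\beta^2}\,\varepsilon_n\Big)r_n^2.$$

*Proof.* Since $G_n-v_n=h_{n+1}-h_n$, the monotonicity of $B$ gives $\langle G_n-v_n,G_n\rangle\le0$. Hence $\|G_n\|^2+\|G_n-v_n\|^2\le r_n^2$. The definition of $\varepsilon_n$ gives $\langle e_n,G_n\rangle\le-(1-\varepsilon_n)\|e_n\|^2/c$. Thus
$$r_{n+1}^2=\|G_n+e_n\|^2\le\|G_n\|^2-\Big(\frac2c-1\Big)\|e_n\|^2+\frac{2\varepsilon_n}c\|e_n\|^2.$$
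Finally, $\|e_n\|\le b\|G_n\|/\beta\le br_n/\beta$. □

### 4.1. Convergence in Hilbert spaces

The idea is to compare the iterates with a solution and with their own mean at the same time. The leading boundary terms of the two comparisons have the right sign whenever the distance to the solution reaches a new maximum.

**Theorem 4.1.** *Let Assumption 3.1 hold. Let $\{x_n\}$ satisfy (1.3) with nonincreasing stepsizes in $[a,b]\subset(0,\infty)$ such that*
$$\tau_n\le\beta_{n-1,n}\quad\text{and}\quad\tau_n\mathrm{Var}_n\le\mathrm{Cov}_n\qquad\forall n\ge1.$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega$, and $r_n=o(n^{-1/2})$. Moreover, there is a constant $C$, depending only on $a$, $b$, and $\beta$, such that*

$$\|x_n-p\|+\sqrt n\,r_n\le C\|x_0-p\|\qquad\forall n\ge1,\ p\in\Omega.\tag{4.2}$$

*Proof.* In this proof, $C$ denotes constants depending only on $a,b,\beta$. Fix $p\in\Omega$. Replacing $F$ by $F(\cdot+p)-Fp$ and $B$ by $B(\cdot+p)+Fp$, we may assume that $p=0$, $F0=0$, and $0\in B0$.

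From $x_i-\tau_ig_i=x_{i+1}+\tau_ih_{i+1}$, we get for every $y\in H$

$$\frac{\|x_i-y\|^2-\|x_{i+1}-y\|^2}{\tau_i}=2\langle g_i,x_i-y\rangle+2\langle h_{i+1},x_{i+1}-y\rangle-\tau_i\big(\|g_i\|^2-\|h_{i+1}\|^2\big).\tag{4.3}$$

For $y=0$, this implies

$$\|x_{i+1}\|^2+\tau_i^2\|h_{i+1}\|^2\le\|x_i\|^2+\tau_i^2\|g_i\|^2.\tag{4.4}$$

Put $D_N=\max_{i\le N}\|x_i\|$, $S_N=\sum_{i<N}\|g_i\|^2$, and $U_N=\|x_0\|^2+S_N$. By (4.4), $D_N^2\le CU_N$.

*Step 1: the two comparisons.* Let $\epsilon\in(0,1)$, and consider indices with

$$\epsilon^{-2}\le M<N,\qquad\tau_M-\tau_{N-1}\le\epsilon.\tag{4.5}$$

Write $\tau=\tau_{N-1}$, $\bar x=\bar x_{N-1}$, $\bar g=\bar g_{N-1}$, $V=\mathrm{Var}_{N-1}$, and $\bar h=\frac1N\sum_{i=1}^Nh_i$. Let $\Sigma(y)$ be the sum of (4.3) over $0\le i<N$.

Suppose that $\|y\|\le D_N$, and put $\phi_i=\|x_i\|^2-2\langle x_i,y\rangle$. Then $|\phi_i|\le3\|x_i\|D_N$ for $i\le N$. Summing by parts and separating $i\le M$ from $i>M$, we find
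$$\Sigma(y)=\frac{\phi_0}{\tau_0}+\sum_{i=1}^{N-1}\Big(\frac1{\tau_i}-\frac1{\tau_{i-1}}\Big)\phi_i-\frac{\phi_N}\tau\le\frac{3D_MD_N}a+\frac{3\epsilon D_N^2}{a^2}-\frac{\phi_N}\tau.$$
Consequently,

$$\Sigma(0)+\Sigma(\bar x)\le\frac2a\|x_N\|\big(D_N-\|x_N\|\big)+C\big(D_MD_N+\epsilon D_N^2\big).\tag{4.6}$$

For a lower bound, put $W=\sum_{i<N}\tau_i(\|g_i\|^2-\|h_{i+1}\|^2)$. Assumption 3.1 gives $\Sigma(0)\ge2\beta S_N-W$. The mean of $x_1,\dots,x_N$ is $\bar x+(x_N-x_0)/N$. Thus (2.1) and the monotonicity of $B$ give
$$\sum_{i<N}\langle h_{i+1},x_{i+1}-\bar x\rangle\ge\langle\bar h,x_N-x_0\rangle.$$
Since $\mathrm{Cov}_{N-1}\ge\tau V$, it follows that $\Sigma(\bar x)\ge2\tau V-4D_N\|\bar h\|-W$.

To estimate $W$, observe that
$$\tau_i\big(\|g_i\|^2-\|h_{i+1}\|^2\big)=\tau_i\big(2\langle G_i,g_i\rangle-\|G_i\|^2\big)\le2\langle x_i-x_{i+1},\bar g\rangle+\tau_i\|g_i-\bar g\|^2.$$
Using this for $i\ge M$, we obtain $W\le bS_M+4D_N\|\bar g\|+(\tau+\epsilon)V$. Since $V\le S_N$, we conclude that

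$$\Sigma(0)+\Sigma(\bar x)\ge2\beta S_N-2\epsilon S_N-2bS_M-8D_N\|\bar g\|-4D_N\|\bar h\|.\tag{4.7}$$

Here $\|\bar g\|\le\sqrt{S_N/N}\le\epsilon\sqrt{S_N}$. Another summation by parts gives
$$\|\bar g+\bar h\|=\frac1N\Big\|\sum_{i<N}\frac{x_i-x_{i+1}}{\tau_i}\Big\|\le\frac{2D_N}{aN}\le\frac{2\epsilon D_N}a.$$
Combining these bounds with (4.6) and (4.7), we get
$$U_N\le C_0\Big(\|x_N\|\big(D_N-\|x_N\|\big)+\sqrt{U_MU_N}+\epsilon U_N\Big),$$
where $C_0\ge1$ depends only on $a,b,\beta$.

*Step 2: a uniform bound.* Fix $\epsilon=1/(4C_0)$. Since $C_0\sqrt{U_MU_N}\le U_N/4+C_0^2U_M$, condition (4.5) implies

$$U_N\le2C_0^2U_M+2C_0\|x_N\|\big(D_N-\|x_N\|\big).\tag{4.8}$$

Choose $N'\le N$ with $\|x_{N'}\|=D_N$. If $N'\le M$, then $D_N^2\le CU_M$. Otherwise, (4.8) applies to $N'$ with vanishing last term, and again $D_N^2\le CU_{N'}\le CU_M$. Inserting this in (4.8), we see that (4.5) implies $U_N\le CU_M$.

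Let $M_0=\lceil\epsilon^{-2}\rceil$. Let $M_{j+1}$ be the first index at which the stepsize is below $\tau_{M_j}-\epsilon$, or $\infty$ if there is none. At most $1+b/\epsilon$ of these indices are finite, and $U_N\le CU_{M_j}$ for every integer $N$ with $M_j<N\le M_{j+1}$. Also, $U_{M_0}\le C\|x_0\|^2$ by (4.4) and $\|g_i\|\le\|x_i\|/\beta$. Hence $\sum_i\|g_i\|^2\le C\|x_0\|^2$.

*Step 3: convergence.* Now (4.4) shows that $\|x_n\|\le C\|x_0\|$, that $\lim_n\|x_n\|$ exists, and that $\sum_i\|h_i\|^2\le C\|x_0\|^2$. Thus $\sum_nr_n^2\le C\|x_0\|^2$. Since $p\in\Omega$ was arbitrary, Lemma 2.2 gives weak convergence.

Lemma 4.1 and (4.1), with $c=1$, give $r_n\le Cr_i$ for $n\ge i\geq1$. Therefore $nr_n^2\le C\sum_{n/2\le i\le n}r_i^2$, which proves both residual estimates. □

### 4.2. Convergence in finite dimensions

For a sequence with nonzero residuals, put $n_0=1$. Let $n_{k+1}$ be the first $n>n_k$ with $r_n\le r_{n_k}/2$, or $\infty$ if there is none. We call $I_k=\{n:n_k\le n<n_{k+1}\}$ the $k$th *epoch*.

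We show that a long epoch contains many long chords, most of which are almost orthogonal to any given long chord of a much later epoch. The dimension then limits the number of long epochs.

**Theorem 4.2.** *Let Assumption 3.1 hold with $\dim H=d<\infty$. Let $\{x_n\}$ satisfy (1.3) with stepsizes in $[a,b]\subset(0,\infty)$ and with nonzero residuals. Suppose that, for some $c\in(0,2)$,*
$$\sup_k\sum_{n\in I_k}\varepsilon_n<\infty.$$
*Then $\{x_n\}$ converges to a point of $\Omega$, and $r_n=o(n^{-1/2})$.*

*Proof.* Constants in this proof may depend on the sequence and on $d$, but not on any index or on the parameter $\delta$ below. Put $\gamma_k=r_{n_k}$ and $\nu_n=\|G_n-v_n\|+\|e_n\|$, so that $\|v_{n+1}-v_n\|\le\nu_n$. Iterating and summing Lemma 4.1 within an epoch gives a constant $C_1\ge1$ with

$$\frac{\gamma_k}2<r_n\le C_1\gamma_k\quad(n\in I_k),\qquad\sum_{n\in I_k}\nu_n^2\le C_1^2\gamma_k^2.\tag{4.9}$$

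*Step 1: every epoch is finite.* Let $p\in\Omega$. We have $x_{n+1}+\tau_nv_{n+1}=x_n+\tau_ne_n$ and $\langle v_{n+1},x_{n+1}-p\rangle\ge0$. Hence

$$\|x_{n+1}-p\|^2+a^2r_{n+1}^2\le\big(\|x_n-p\|+b\|e_n\|\big)^2.\tag{4.10}$$

By induction,
$$\|x_N-p\|^2+a^2\sum_{n=1}^Nr_n^2\le\Big(\|x_0-p\|+b\sum_{n<N}\|e_n\|\Big)^2.$$
If an epoch were infinite, then $\sum\|e_n\|^2<\infty$ by (4.9), and the right side would be $o(N)$. This contradicts the lower bound on $r_n$ in (4.9).

Fix $p\in\Omega$, and put
$$N_k=|I_k|,\qquad w_k=\gamma_k\sqrt{N_k},\qquad D_k=1+\max_{n\le n_{k+1}}\|x_n-p\|.$$
By (4.9) and the Cauchy-Schwarz inequality,

$$\sum_{n\in I_k}\nu_n\le C_1w_k.\tag{4.11}$$

Our aim is to prove that $\sum_kw_k<\infty$.

*Step 2: chords.* Suppose that $\sqrt{N_k}\ge9C_1$. Then $I_k$ contains $\lceil8C_1\sqrt{N_k}\rceil$ disjoint blocks of $\ell$ consecutive indices, where $\ell\ge\sqrt{N_k}/(18C_1)$. By (4.11), at most $4C_1\sqrt{N_k}$ blocks have $\sum\nu_n>\gamma_k/4$. Discard these, leaving at least $\sqrt{N_k}$ blocks.

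On a remaining block $\{t,\dots,t+\ell-1\}$, we have $\|G_n-v_t\|\le\gamma_k/4$, and so $\langle G_n,v_t/r_t\rangle\ge\gamma_k/4$. Therefore

$$\|x_t-x_{t+\ell}\|\ge a\ell\gamma_k/4\ge w_k/C.\tag{4.12}$$

We call these vectors $x_t-x_{t+\ell}$ the *chords* of epoch $k$, and their normalizations its *directions*.

*Step 3: comparison with a later epoch.* Let $l>k$ and $y=x_m$, where $n_l\le m\le n_{l+1}$. For $n\in I_k$, put $s_n=\langle x_n-x_{n+1},x_{n+1}-y\rangle$. Then
$$\sum_{n\in I_k}s_n\le\tfrac12\big(\|x_{n_k}-y\|^2-\|x_{n_{k+1}}-y\|^2\big)\le4D_kD_l.$$
The monotonicity of $F+B$ gives
$$s_n=\tau_n\langle v_{n+1}-e_n,x_{n+1}-y\rangle\ge\tau_n\langle v_m-e_n,x_{n+1}-y\rangle\ge-2bD_l(r_m+\nu_n).$$
Also, $r_m\le C_12^{k-l}\gamma_k$. Together with (4.11), these inequalities bound $\sum|s_n|=\sum s_n+2\sum\max\{0,-s_n\}$. Subtracting the expressions $s_n$ for two such points $y$ and $y'$, we get

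$$\sum_{n\in I_k}|\langle x_n-x_{n+1},y-y'\rangle|\le CD_l\big(D_k+w_k+2^{k-l}w_k\sqrt{N_k}\big).\tag{4.13}$$

*Step 4: counting.* For $\delta\in(0,1]$, call $k$ *$\delta$-large* if $w_k\ge\delta D_k$. In that case, $\sqrt{N_k}\ge\delta2^k/\gamma_0$.

Let $k<l$ be $\delta$-large epochs to which Step 2 applies, and let $\zeta$ be a direction of epoch $l$. By (4.12) and (4.13), the average of $|\langle\zeta',\zeta\rangle|$ over the directions $\zeta'$ of epoch $k$ is at most

$$C\delta^{-2}\big(N_k^{-1/2}+2^{k-l}\big)\le C_2\delta^{-3}\big(2^{-k}+2^{k-l}\big).\tag{4.14}$$

Choose a positive integer $s\le C+3\log_2(1/\delta)$ such that $\delta2^s\ge9C_1\gamma_0$ and $2C_2\delta^{-3}2^{-s}<d^{-2}$.

Suppose that there are $\delta$-large indices $k_0<\dots<k_d$ with $k_0\ge s$ and $k_{i+1}-k_i\ge s$. Select any direction $\zeta_d$ of epoch $k_d$. Working backwards and using (4.14), select a direction $\zeta_i$ of epoch $k_i$ with $\sum_{j>i}|\langle\zeta_i,\zeta_j\rangle|<1/d$. The Gram matrix of $\zeta_0,\dots,\zeta_d$ has unit diagonal, and its other entries have modulus less than $1/d$. It is therefore nonsingular, which is impossible in dimension $d$.

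It follows that at most $(d+1)s$ indices are $\delta$-large. For $\delta=2^{-j}$, this number is at most $C(j+1)$. Summing over $j\ge0$ gives $\sum_kw_k/D_k<\infty$.

*Step 5: convergence.* By (4.10) and (4.11), $D_k\le D_{k-1}+bC_1w_k$. That is,
$$D_k\big(1-bC_1w_k/D_k\big)\le D_{k-1}.$$
Step 4 now shows that $\{D_k\}$ is bounded, and then that $\sum_kw_k<\infty$.

Thus $\sum\|e_n\|<\infty$ by (4.11), and $\sum r_n^2\le C_1^2\sum w_k^2<\infty$. By (4.10), the distance from $x_n$ to each solution converges, so Lemma 2.2 applies. Finally, (4.9) gives $r_n\le2C_1r_i$ for $n\ge i$, and the rate follows as in Theorem 4.1. □

**Corollary 4.1.** *Let Assumption 3.1 hold.*

*(i) Algorithm 3.2 satisfies all conclusions of Theorem 4.1, with $C$ depending only on $\tau_0$ and $\beta$.*

*(ii) If $\dim H<\infty$, Algorithm 3.3 converges to some $x^*\in\Omega$ with $r_n=o(n^{-1/2})$. If it does not stop and $F$ is $\beta^*$-ism on a neighborhood of $x^*$, then $\liminf_n\tau_n\ge\min\{\tau_0,c\beta^*\}$.*

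*Proof.* Part (i) follows from Lemma 3.1 and Theorem 4.1. In (ii), we may assume that the method does not stop. The stepsize is reset exactly at the indices $n_k$. Hence (4.1) applies to all but the last index of each epoch, and $\sum_{n\in I_k}\varepsilon_n\le1+\log(\tau_0/\min\{\tau_0,c\beta\})$. Thus Theorem 4.2 applies. The last assertion holds because there are infinitely many resets and $\beta_{n,n+1}\ge\beta^*$ for all large $n$. □

### 4.3. Divergence in infinite dimensions

We build a trajectory in stages. In each stage it spirals towards an axis while moving outwards along that axis. The next stage uses a slightly tilted axis and is much slower. Rotations at widely separated speeds go back to Edelstein [21], and successive moves into new directions appear in Hundal's example [22].

**Lemma 4.2.** *Let $\dim H=\infty$, $K>0$, and $\Lambda\ge1$, and let $\{m_n\}$ be nonnegative integers. Suppose that*

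$$\text{(i) } m_n\to\infty,\qquad\text{or}\qquad\text{(ii) } K<1\text{ and }\Lambda<2.$$

*Then there is $\beta>0$ with the following property. To each sequence $\{\tau_n\}\subset[1,\Lambda]$, one can assign vectors $x_n,g_n$, depending only on $\tau_0,\dots,\tau_{n-1}$, such that $\|x_0\|=1$, $x_{n+1}=x_n-\tau_ng_n$, and the following hold with $x_\infty=g_\infty:=0$:*

*(a) $\langle g_i-g_k,x_i-x_k\rangle\ge\beta\|g_i-g_k\|^2$ for $0\le i<k\le\infty$;*

*(b) $\langle g_i-g_k,x_i-x_k\rangle\ge K\|g_i-g_k\|^2$ for $m_k\le i<k<\infty$;*

*(c) $\|x_n\|\to\infty$ and $\limsup_n\sqrt n\,\|g_n\|=\infty$.*

*Proof. Step 1: constants and geometry.* Choose $\kappa>\max\{K,\Lambda/2\}$, with $\kappa<1$ in case (ii). Put $s=1/(2\kappa)$ in case (i) and $s=1$ in case (ii). In both cases, $0<s\le1$, and we can choose $\alpha$ with $(2\kappa-1)(1+s)/2<\alpha<\kappa$. Define
$$\chi(\lambda)=\frac{\kappa-2\eta-\alpha\lambda(1-\eta)^{-2}}{(1+\eta)^2},$$
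where $\eta\in(0,1)$ is so small that

$$\beta:=\chi(1+4\eta)>0,\qquad\chi(4\eta)\ge K.\tag{4.15}$$

For $q=(\cos\theta)^{-s}$, the quotient $q(q-\cos\theta)/\sin^2\theta$ tends to $(1+s)/2$ as $\theta\to0$. Fix a small $\theta>0$ with
$$3\sin^2\theta\le\eta,\qquad(2\kappa-1)q(q-\cos\theta)\le\alpha\sin^2\theta.$$
Then $q>1$ and $\omega:=q\cos\theta\le1$, with $\omega=1$ in case (ii).

Take orthonormal vectors $\zeta_0,f_1,f_1',f_2,f_2',\dots$, and put $R_j=q^j$ and $p_0=\zeta_0$. For $j\ge1$, define
$$\zeta_j=\cos\theta\,\zeta_{j-1}+\sin\theta\,f_j,\qquad p_j=R_j\zeta_j,$$
$$u_j=R_{j-1}(\zeta_{j-1}-\cos\theta\,\zeta_j),\qquad\delta_j=R_{j-1}(q-\cos\theta).$$
Then $\|u_j\|=R_{j-1}\sin\theta$, $0<\delta_j\le R_j$, and

$$p_j-p_{j-1}=\delta_j\zeta_j-u_j,\qquad(2\kappa-1)\delta_jR_j\le\alpha\|u_j\|^2.\tag{4.16}$$

Let $\pi_j$ be the orthogonal projection onto the plane $\Pi_j=\operatorname{span}\{u_j,f_j'\}$. These planes are mutually orthogonal, and $\Pi_j\perp\zeta_l$ for $l\ge j$. For $l>j$,

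$$\langle\zeta_l,\zeta_j\rangle=(\cos\theta)^{l-j},\qquad\|\pi_l\zeta_j\|=\sin\theta\,(\cos\theta)^{l-1-j}.\tag{4.17}$$

We identify each $\Pi_j$ with $\mathbb C$, so that complex numbers act on it.

*Step 2: the trajectory.* Fix an integer $M>2\Lambda(2\kappa-1)/(2\kappa-\Lambda)$. For a small $\xi_j>0$, choose $z_j\in\mathbb C$ with $|z_j|=\xi_j$ and $\operatorname{Re}z_j=\kappa\xi_j^2$. Put
$$\mu_j=(2\kappa-1)\xi_j^2,\qquad\rho_j=\big(1-(2\kappa-\Lambda)\xi_j^2\big)^{1/2}\in(0,1).$$
Note that $|1-\tau z_j|^2=1-\tau(2\kappa-\tau)\xi_j^2$. Thus every sufficiently small $\xi_j$ satisfies

$$\rho_j^M\le1-\tau\mu_j\le|1-\tau z_j|^2\le\rho_j^2\qquad\forall\tau\in[1,\Lambda],\tag{4.18}$$

$$\mu_j\le\xi_j\le1,\qquad M\mu_j\delta_j\le\eta2^{-j}\xi_j\|u_j\|.\tag{4.19}$$

We choose these numbers recursively, starting with $N_0=N_0'=0$. After $\xi_j$ is chosen, take an integer $N_j>N_{j-1}'$ with $2R_j\rho_j^{N_j}\le\eta2^{-j-1}$. Then take an integer $N_j'\ge N_j$, requiring in case (i) that $m_n\ge N_j$ for all $n>N_j'$. The later numbers $\xi_l$ are taken so small that $\Xi_j:=2\Lambda\sum_{l>j}\xi_lR_l$ satisfies

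$$N_j'\,\Xi_j\le\eta\min\Big\{\frac12,\ \frac{\xi_j^2\|u_j\|^2(1-\rho_j)^2}{\delta_j}\Big\}.\tag{4.20}$$

To achieve this, allow the $l$th term the fraction $2^{j-l}$ of the right side. Each $\xi_l$ is then subject to finitely many positive upper bounds. None of these choices depends on $\{\tau_n\}$.

Now put
$$P_j(n)=\prod_{t<n}(1-\tau_tz_j),\qquad Q_j(n)=\prod_{t<n}(1-\tau_t\mu_j),$$
$$y_j(n)=(P_j(n)-1)u_j+(1-Q_j(n))\delta_j\zeta_j,$$
and define
$$x_n=p_0+\sum_{j\ge1}y_j(n),\qquad g_n=\sum_{j\ge1}\big(z_jP_j(n)u_j-\mu_jQ_j(n)\delta_j\zeta_j\big).$$
By (4.18), $0<Q_j(n)\le|P_j(n)|^2\le\rho_j^{2n}$. Also, $y_j(0)=0$, and

$$\|y_j(n+1)-y_j(n)\|\le2\Lambda\xi_jR_j,\qquad\|y_j(n)-(p_j-p_{j-1})\|\le2R_j\rho_j^n.\tag{4.21}$$

Hence both series converge absolutely, $x_0=\zeta_0$, and $x_{n+1}=x_n-\tau_ng_n$.

The intervals $J_l=[N_{l-1},N_l']$, $l\ge1$, cover the nonnegative integers. For $n\in J_l$, (4.20), (4.21), and the choice of $N_j$ give

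$$\sum_{j<l}\|y_j(n)-(p_j-p_{j-1})\|+\sum_{j>l}\|y_j(n)\|\le\eta.\tag{4.22}$$

In particular, $\langle x_n,\zeta_l\rangle\ge R_{l-1}\cos\theta-\eta$ on $J_l$. Thus $\|x_n\|\to\infty$.

*Step 3: motion along an old axis.* Put $t_j(n)=\sum_{l>j}\langle y_l(n),\zeta_j\rangle$ for finite $n$, and $t_j(\infty)=-R_j$. For $l>j$, (4.17) gives $\langle p_{l-1},\zeta_j\rangle=R_j\omega^{l-1-j}$ and
$$|\langle y_l(n),\zeta_j\rangle|\le R_j\omega^{l-1-j}\big(2\sin^2\theta+\omega-\cos^2\theta\big)\le\eta R_j.$$
Together with (4.22), this shows for all $j,l\ge1$ that
$$\big|t_j(n)-R_j\big(\omega^{\max\{l-1-j,0\}}-1\big)\big|\le2\eta R_j\qquad(n\in J_l).$$
It follows that

$$t_j(i)-t_j(k)\le\lambda R_j\qquad\forall j\ge1\tag{4.23}$$

holds with $\lambda=1+4\eta$ for every pair in (a).

For the pairs in (b), it holds with $\lambda=4\eta$. In case (ii), this is because $\omega=1$. In case (i), let $l\ge1$ be least with $k\le N_l'$. Then $i\ge m_k\ge N_{l-1}$, so $i$ and $k$ lie in the same interval $J_l$.

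*Step 4: the pair inequalities.* Fix $0\le i<k\le\infty$ and $\lambda>0$ satisfying (4.23). Write $\Delta$ for the value at $i$ minus the value at $k$, with $P_j(\infty)=Q_j(\infty)=\rho_j^\infty=0$. Put
$$X_j=\xi_j^2\|u_j\|^2|\Delta P_j|^2,\qquad X=\sum_jX_j,\qquad E_j=\delta_j\Delta Q_j.$$
By (4.18),
$$|\Delta P_j|\ge|P_j(i)|\big(1-\rho_j^{k-i}\big),\qquad0\le E_j\le\delta_j|P_j(i)|^2\big(1-\rho_j^{M(k-i)}\big).$$
Therefore

$$E_j\le\frac{\delta_jX_j}{\xi_j^2\|u_j\|^2(1-\rho_j^{k-i})^2},\qquad E_j\le M\delta_j|\Delta P_j|.\tag{4.24}$$

By (4.20) and (4.19), respectively, these bounds imply

$$N_j'\,\Xi_jE_j\le\eta X_j,\qquad\mu_jE_j\le\eta2^{-j}\sqrt{X_j}.\tag{4.25}$$

We have $\Delta g=\sum_lz_l\Delta P_l\,u_l-\sum_j\mu_jE_j\zeta_j$, and the first sum has norm $\sqrt X$. Thus

$$(1-\eta)\sqrt X\le\|\Delta g\|\le(1+\eta)\sqrt X.\tag{4.26}$$

For finite $n$ and every $l\geq1$, (4.16) gives
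$$x_n=p_l+\sum_{j\le l}\big(P_j(n)u_j-Q_j(n)\delta_j\zeta_j\big)+\sum_{j>l}y_j(n).$$
Projecting onto the planes and the axes, we obtain
$$\pi_l\Delta x=\Delta P_l\,u_l-\sum_{j<l}E_j\pi_l\zeta_j,\qquad\langle\zeta_j,\Delta x\rangle=\Delta t_j-\sum_{l\le j}E_l\langle\zeta_l,\zeta_j\rangle\le\Delta t_j.$$
Our conventions make both formulas valid for $k=\infty$ as well. The first formula and (4.25) yield
$$\sum_l\langle z_l\Delta P_l\,u_l,\Delta x\rangle\ge\kappa X-\sum_jE_j\sum_{l>j}2\xi_lR_l\ge(\kappa-\eta)X.$$

It remains to bound $\mu_jE_j\Delta t_j$. If $k-i<N_j$, then $\Delta t_j\le N_j\Xi_j$ by (4.21), so (4.25) gives $\mu_jE_j\Delta t_j\le\eta X_j$. If $k-i\ge N_j$, then $\rho_j^{k-i}\le\eta$, and (4.23), (4.24), and (4.16) give
$$\mu_jE_j\Delta t_j\le\frac{\lambda(2\kappa-1)\delta_jR_j}{\|u_j\|^2(1-\eta)^2}X_j\le\frac{\alpha\lambda}{(1-\eta)^2}X_j.$$
Altogether, $\langle\Delta g,\Delta x\rangle\ge\chi(\lambda)(1+\eta)^2X$. Now (a) and (b) follow from (4.15), (4.26), and Step 3.

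Finally, (4.26) with $k=\infty$ gives $\|g_n\|\ge(1-\eta)\xi_j\|u_j\|\,|P_j(n)|$. For $n=\lfloor\xi_j^{-2}\rfloor$, we have $|P_j(n)|^2\ge(1-\Lambda\mu_j)^n$, and this lower bound tends to $e^{-\Lambda(2\kappa-1)}$ as $j\to\infty$. Since $\|u_j\|\to\infty$, the proof of (c) is complete. □

By a *rule*, we mean any deterministic choice of $\tau_n>0$ as a function of $x_0,Fx_0,\dots,x_n,Fx_n$. Neither continuity nor bounded storage is required.

**Theorem 4.3.** *Let $\dim H=\infty$, $B=0$, $c>0$, and $0<a\le b$, and let $0\le m_n<n$ be nondecreasing integers. Consider a rule which, on every ism operator with a zero, gives $\tau_n\in[a,b]$ whenever*

$$c\,\beta[m_k,k]\ge a\quad\text{for all }1\le k\le n.\tag{4.27}$$

*Suppose that $m_n\to\infty$, or that $c>1$ and $b<2a$. Then there are an ism operator $F$ with $F0=0$ and a unit vector $x_0$ for which (4.27) holds for every $n$, while*
$$\|x_n\|\to\infty\quad\text{and}\quad\limsup_n\sqrt n\,\|Fx_n\|=\infty.$$

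*Proof.* Rescaling $F$ and the stepsizes, we may assume that $a=1$. Apply Lemma 4.2 with $K=1/c$ and $\Lambda=b$.

Suppose that the rule has produced $\tau_0,\dots,\tau_{n-1}\in[1,\Lambda]$. These determine the pairs $(x_i,g_i)$ of Lemma 4.2 for $i\le n$, whatever the later stepsizes are. By (a) and Lemma 2.1, these pairs form a run of the rule on an ism operator with a zero. By (b) and the monotonicity of $\{m_n\}$, this run satisfies (4.27). Hence $\tau_n\in[1,\Lambda]$.

Induction gives an infinite sequence. Apply Lemma 2.1 to all its pairs, including $(x_\infty,g_\infty)=(0,0)$, to obtain $F$. The conclusion follows from (c). □

**Corollary 4.2.** *Let $\dim H=\infty$, $B=0$, $\tau_0>0$, and $c>1$. Suppose that a rule gives $\min\{\tau_0,c\beta\}\le\tau_n\le\tau_0$ for every $\beta>0$, every $\beta$-ism operator with a zero, and every starting point. Then $\|x_n\|\to\infty$ for some ism operator with a zero and some starting point.*

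*Proof.* Suppose that $c\beta[0,n]\ge\tau_0$ in some run. By Lemma 2.1, the data up to step $n$ also come from a $(\tau_0/c)$-ism operator with a zero. Hence $\tau_n=\tau_0$. Theorem 4.3 now applies with $a=b=\tau_0$ and $m_n=0$. □

### 4.4. The main theorem

**Theorem 4.4.** *Let $H\ne\{0\}$ and $c,\tau_0>0$, and let $0\le m_n<n$ be nondecreasing integers. The following statements are equivalent.*

*(i) For all $F,B$ satisfying Assumption 3.1 and all $x_0\in H$, the sequence given by (1.3) and (1.6) converges weakly to a point of $\Omega$.*

*(ii) Either $\dim H<\infty$ and $c<2$, or $\dim H=\infty$, $c\le1$, and $\{m_n\}$ is bounded.*

*When they hold, every such run satisfies $r_n=o(n^{-1/2})$.*

*Proof.* Assume (ii). By Lemma 3.1, the stepsizes lie in a compact subinterval of $(0,\infty)$. We may assume that no residual vanishes. If $\dim H<\infty$, then (4.1) gives $\sum_n\varepsilon_n<\infty$, and Theorem 4.2 applies. If $c\le1$ and $m=\sup_nm_n<\infty$, then $\tau_n\le\beta[m,n]$ for $n>m$. By (2.1), Theorem 4.1 applies to $x_m,x_{m+1},\dots$.

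Conversely, suppose first that $c\ge2$. Take $B=0$ and $F=(2/\tau_0)I$. Then $\tau_n\equiv\tau_0$ and $x_{n+1}=-x_n$, so (i) fails. Suppose next that $\dim H=\infty$, and that $c>1$ or $\{m_n\}$ is unbounded. Then Theorem 4.3 applies with $a=b=\tau_0$, and (i) fails again. □

**Remark 4.1.** In infinite dimensions, a small safety factor cannot compensate for forgetting. For example, (1.6) can diverge for every $c>0$ even if it tests all pairs among the last $n-\lfloor\log n\rfloor$ iterates. Algorithm 3.2 shows that two running averages and two scalars retain enough of the past.

**Remark 4.2.** The obstruction has a finite dimensional counterpart. In Lemma 4.2, keep only the stages $j\le L$, and replace $J_L$ by $[N_{L-1},\infty)$. The proofs of (a) and (b) are unchanged, the construction lies in $\mathbb R^{2L+1}$, and $x_n\to p_L$. Thus, if $c>1$ or $m_n\to\infty$, rule (1.6) can multiply the distance to a given solution by $q^L$, with $\beta>0$ and $q>1$ independent of $L$. No dimension-free bound such as (4.2) is then possible.

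**Remark 4.3.** Consider the backtracking variant that tries $\tau_0,\tau_0/2,\dots$ at each iteration until $\tau_n\le c\beta_{n,n+1}$, where $c<2$. It is in the spirit of [15], and we claim no novelty for the procedure. Here $\varepsilon_n=0$ and $\tau_n\ge\min\{\tau_0,c\beta/2\}$, so Theorem 4.2 gives convergence in finite dimensions. In infinite dimensions, it accepts every first trial on the example of Theorem 4.3 with $a=b=\tau_0$ and $m_n=n-1$, and hence diverges.

## 5. Applications

### 5.1. Generalized split feasibility problem

Recall that $S$ is a *strict pseudocontraction* exactly when $I-S$ is ism. Nonexpansive mappings have this property.

**Corollary 5.1.** *In (1.1), let $A$ be ism, let $B$ be maximal monotone, and let $S$ be a strict pseudocontraction. Suppose that the solution set $\Gamma$ is nonempty, and put $F=A+T^*(I-S)T$. Then Algorithm 3.2 converges weakly to a point of $\Gamma$ with $r_n=o(n^{-1/2})$. If $\dim H_1<\infty$, the same is true of Algorithm 3.3.*

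*Proof.* The operator $F$ is ism, and $\Gamma\subset\Omega$. Let $x\in\Omega$ and $z\in\Gamma$. Then $-T^*(I-S)Tx\in(A+B)x$ and $0\in(A+B)z$. Monotonicity gives $\langle(I-S)Tx,Tx-Tz\rangle\le0$. Since $I-S$ is ism and $(I-S)Tz=0$, we get $(I-S)Tx=0$. Hence $x\in\Gamma$, so $\Omega=\Gamma$, and Corollary 4.1 applies. □

Neither method uses $\|T\|$ or the moduli of $A$ and $I-S$. In comparison with the setting of [4], the class of mappings $S$ is larger, but $A$ must be ism and the convergence is weak.

### 5.2. Split monotone variational inclusion problem

Moudafi's problem [2] is to find $x\in H_1$ such that

$$0\in A_1x+B_1x\quad\text{and}\quad0\in A_2Tx+B_2Tx,\tag{5.1}$$

where $A_i$ is ism and $B_i$ is maximal monotone on $H_i$. The method in [2] needs $\|T\|$ and both moduli.

**Corollary 5.2.** *Suppose that (5.1) is solvable. On $H_1\times H_2$, put*
$$F(x,y)=\big(A_1x+T^*(Tx-y),\ A_2y+y-Tx\big),\qquad B(x,y)=B_1x\times B_2y.$$
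*Then Algorithm 3.2 converges weakly to a point $(x^*,Tx^*)$, where $x^*$ solves (5.1).*

*Proof.* Apply Corollary 5.1 with $A(x,y)=(A_1x,A_2y)$, the linear map $(x,y)\mapsto Tx-y$, and $S=0$. □

Each iteration evaluates $A_1$, $A_2$, $T$, $T^*$, and the two resolvents once, and no constant of the problem is needed.

## 6. Conclusion

The secant rules (1.6) that make the forward-backward method converge on all solvable inclusions with an ism forward operator were characterized. In finite dimensions, consecutive iterates suffice and every factor $c<2$ is admissible. In infinite dimensions, the rule may discard only finitely many iterates, and the largest admissible factor is $c=1$. This factor was attained by a method that stores a fixed number of vectors, and the method was applied to two split problems.

The constant in (4.2) was not optimized. Theorem 4.3 does not cover rules that evaluate $F$ at additional points or take unbounded stepsizes, and its assertion for bounded $\{m_n\}$ assumes $b<2a$. We do not know whether these two restrictions on the stepsizes can be removed.
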